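# A SHORT PROOF OF THE PSEUDO-POLYNOMIAL BOUNDS FOR RANK THREE CONCAVE PRODUCTION-TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uncapacitated production-transportation problem with $m$ sources, $n$ terminals, positive integral data, and a concave production cost shared by three factories. Let $\delta$ be the total production and $H(m,n)$ the time needed to find an optimal basis of a Hitchcock problem. Kuno showed that nondegenerate instances can be solved in $O((m+n)\delta^2+H(m,n))$ arithmetic operations and $O(\delta^2)$ evaluations of the production cost. We give a short proof, which runs through the integral production vectors one unit at a time. For arbitrary instances, the same algorithm needs $O(mn\delta^2+H(m,n))$ operations and $O(\delta^2)$ evaluations, improving Kuno's bounds for the degenerate case.

## 1. Introduction

Concave minimization over a network becomes much easier when only a few variables enter the objective nonlinearly. A standard example is the *production-transportation problem*, in which factories with a concave production cost serve $n$ terminals at linear shipping costs. Tuy et al. [9] solved it in strongly polynomial time when the only sources are three factories. Kuno and Utsunomiya [7] gave a pseudo-polynomial primal-dual algorithm for two factories and any number of warehouses with fixed supplies.

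Kuno [6] treated three factories and $m-3$ warehouses. With $\delta$ and $H(m,n)$ as above, his results are the following.

- Under a nondegeneracy assumption, the problem can be solved in $O((m+n)\delta^2+H(m,n))$ arithmetic operations and $O(\delta^2)$ evaluations of the production cost [6, Theorem 4.2].
- Without that assumption, $O((m+n)n^2\delta^2+H(m,n))$ operations and $O(n^2\delta^2)$ evaluations suffice [6, Theorem 5.4].

His proof divides the triangle of feasible productions into regions on which the transportation cost is affine. It determines how these regions fit together, shows that a certain subgraph of their boundaries is connected, and searches that subgraph with a test for vertices already seen. Degenerate instances are perturbed, and the two subdivisions are then compared.

At the last step, the number of vertices is bounded by the number of integral points of the triangle. Our observation is that the same bound pays for visiting *all* integral points. These can be taken row by row, and one step of the Hungarian method [5] leads from each to the next. The subdivision, the search and the perturbation are then unnecessary, and both results follow from one theorem. The algorithm differs from Kuno's, which may visit fewer points on a given instance, but its worst-case bounds are the same in the nondegenerate case and better in general.

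One point of implementation is common to both proofs. Kuno charges $O(m+n)$ operations for a dual pivot, referring to [1]. A pivot selects the cheapest arc of a cut that may contain on the order of $mn$ arcs, so this cost requires a data structure. Such structures were given by Eppstein [3] and, with expected time bounds, by Xu and Ding [10]. To keep the paper self-contained, we prove the deterministic amortized bound that we need. The construction simplifies known ideas: tables of cheapest arcs between nested clusters [4, 3], Euler-tour orderings of trees [8, 10], and rebuilding on a binary schedule [2].

Section 2 states the problem and reduces it to the integral productions. Section 3 describes the unit step, and Section 4 gives the algorithm and the main theorem. Section 5 supplies the data structure.

## 2. Formulation of the problem

Sources $1,2,3$ are factories. Their outputs $\mathbf y=(y_1,y_2,y_3)$ cost $g(\mathbf y)$, where $g:\mathbf R^3\to\mathbf R$ is concave. Source $i\ge4$ is a warehouse holding $a_i$ units, terminal $j$ requires $b_j$ units, and shipping one unit from $i$ to $j$ costs $c_{ij}$. The problem is

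$$
[\mathrm P]\quad\left|\ \begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+g(\mathbf y)\\[2mm]
\text{subject to} & \displaystyle\sum_{j=1}^n x_{ij}=\begin{cases}y_i,& i=1,2,3,\\ a_i,& i=4,\dots,m,\end{cases}\\[2mm]
& \displaystyle\sum_{i=1}^m x_{ij}=b_j,\quad j=1,\dots,n,\\[2mm]
& \mathbf x\ge\mathbf 0,\quad \mathbf y\ge\mathbf 0.
\end{array}\right.
$$

As in [6], the $a_i$, $b_j$ and $c_{ij}$ are positive integers and

$$\delta=\sum_{j=1}^n b_j-\sum_{i=4}^m a_i>0.$$

The feasible productions form the triangle $\Delta=\{\mathbf y\ge\mathbf 0\mid y_1+y_2+y_3=\delta\}$. Fixing $\mathbf y\in\Delta$ leaves a Hitchcock problem $[\mathrm P(\mathbf y)]$, whose optimal value we call $f(\mathbf y)$.

Solving a Hitchcock problem means here, as in [6], finding an optimal basis. We write $H(m,n)$ for the time this takes. Since the costs must be read, $H(m,n)\ge mn$.

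### 2.1. Reduction to integral productions

Let $Z=\Delta\cap\mathbf Z^3$, so that $|Z|=(\delta+1)(\delta+2)/2$.

**Lemma 2.1.** *The optimal value of* [P] *is* $\min\{f(\mathbf y)+g(\mathbf y)\mid\mathbf y\in Z\}$.

*Proof.* Substitute $y_i=\sum_j x_{ij}$ for $i=1,2,3$. The objective becomes a concave function of $\mathbf x$ on a nonempty polytope, so it attains its minimum at a vertex. The remaining equations have integral right-hand sides, and their matrix consists of rows of the incidence matrix of a bipartite graph. That matrix is totally unimodular [1]. Hence the vertex is integral, and so is the corresponding $\mathbf y$. □

### 2.2. A measure of degeneracy

Let $G$ be the graph with source nodes $s_1,\dots,s_m$, terminal nodes $t_1,\dots,t_n$ and all arcs $(s_i,t_j)$. Paths and trees are understood without regard to direction, and an isolated node counts as a tree. The *support* of $\mathbf x$ is the spanning subgraph formed by the arcs with $x_{ij}>0$.

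Consider the optimal solutions of the problems $[\mathrm P(\mathbf y)]$, $\mathbf y\in Z$, whose supports are forests. Let $\kappa$ be the largest number of trees in such a support. The algorithm does not need to know $\kappa$.

Kuno's nondegeneracy condition [6, Assumption 3.1] is the following.

**(ND)** For all $\mathbf y\in\Delta$, the optimal solution of $[\mathrm P(\mathbf y)]$ is unique and at least $m+n-3$ of its components are positive.

**Lemma 2.2.** *We always have $\kappa\le\min\{m,n+3\}$. Under* (ND), *we have $\kappa\le3$.*

*Proof.* Every terminal and every warehouse meets an arc of the support. So each tree contains a source, and each tree other than an isolated factory contains a terminal. This proves the first claim. The second holds because a forest with $m+n$ nodes and at least $m+n-3$ arcs has at most three trees. □

## 3. Moving between adjacent integral points

Given a potential $\pi$ on the nodes, the reduced cost of $(s_i,t_j)$ is

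$$\bar c_{ij}=c_{ij}-\pi(s_i)+\pi(t_j).$$

An arc *leaves* a node set $U$ if its source is in $U$ and its terminal is not. The word *cheapest* always refers to the current reduced costs.

A *state at* $\mathbf y\in Z$ consists of an integral feasible solution $\mathbf x$ of $[\mathrm P(\mathbf y)]$ whose support $F$ is a forest, together with a potential $\pi$ such that

$$\bar c_{ij}\ge0\ \text{ on all arcs},\qquad \bar c_{ij}=0\ \text{ on the arcs of }F.\tag{3.1}$$

By complementary slackness, $\mathbf x$ is then optimal. An optimal basis of $[\mathrm P(\mathbf y)]$ gives a state through its basic solution and simplex multipliers.

Let $p,q\in\{1,2,3\}$ be distinct, with $y_q\ge1$. The following primal-dual step transfers one unit of production from factory $q$ to factory $p$.

> **procedure** SHIFT$(p,q)$;
>
> 1. **while** the tree $U$ of $F$ containing $s_p$ does not contain $s_q$ **do**
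>    - *find* a cheapest arc leaving $U$, and let $\theta$ be its reduced cost;
>    - *raise* $\pi$ by $\theta$ on $U$;
>    - *insert* the arc into $F$;
> 2. along the path from $s_p$ to $s_q$ in $F$, add $1$ to the flow on each forward arc and subtract $1$ on each backward arc;
> 3. *delete* from $F$ every arc of flow zero, and set $y_p:=y_p+1$, $y_q:=y_q-1$.

**Lemma 3.1.** *Started from a state at $\mathbf y$ with $y_q\ge1$,* SHIFT$(p,q)$ *produces a state at $\mathbf y+\mathbf e_p-\mathbf e_q$. It makes at most $\kappa-1$ passes through the loop and at most $\kappa-1$ deletions.*

*Proof.* Since $y_q\ge1$, the tree of $s_q$ contains a terminal $t$. As long as $s_q\notin U$, the arc $(s_p,t)$ leaves $U$, so a cheapest leaving arc exists.

Raising $\pi$ lowers the reduced costs of the arcs leaving $U$ by their minimum $\theta\ge0$, and increases those of the arcs entering $U$ by $\theta$. It changes no other reduced cost, and in particular none on $F$. Hence (3.1) holds after the insertion. Each pass merges two trees, so $F$ remains a forest and there are at most $\kappa-1$ passes.

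Every inserted arc points away from $s_p$ in $F$. The backward arcs of the path therefore belong to the old support and carry at least one unit each. Thus step 2 keeps $\mathbf x$ nonnegative and integral. It increases the output of $s_p$ by one, decreases that of $s_q$ by one, and preserves the total at every other node.

After step 3, $F$ is again the support of $\mathbf x$, so we have a state. In particular, $F$ has at most $\kappa$ trees. Each deletion created one more tree, so there were at most $\kappa-1$ deletions. □

We call *find*, *raise*, *insert* and *delete* the *forest operations*. The first two act on a whole tree, and *insert* joins two different trees. Their cost is given by the next lemma, proved in Section 5.

**Lemma 3.2.** *Given a spanning forest of $G$ and a potential, after $O(mn)$ preprocessing any sequence of $\tau$ forest operations can be performed in $O(\tau(m+n))$ arithmetic operations.*

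## 4. Enumeration of the integral points

We traverse the rows $y_3=0,1,\dots,\delta$ of $Z$ in alternating directions. The instruction RECORD computes $\sum c_{ij}x_{ij}+g(\mathbf y)$ for the current state, and stores $(\mathbf x,\mathbf y)$ if this value is the smallest so far.

> **algorithm** SWEEP;
>
> 1. compute a state at $\mathbf y=(\delta,0,0)$ by solving $[\mathrm P(\mathbf y)]$; RECORD; set $(p,q):=(2,1)$;
> 2. **while** $y_3<\delta$ **do**
>    - **if** $y_q>0$ **then** SHIFT$(p,q)$ **else** {SHIFT$(3,p)$; interchange $p$ and $q$};
>    - RECORD;
> 3. return the stored solution.

**Theorem 4.1.** *The algorithm* SWEEP *finds a globally optimal solution of* [P] *in $O(\kappa(m+n)\delta^2+H(m,n))$ arithmetic operations and $(\delta+1)(\delta+2)/2$ evaluations of $g$.*

*Proof.* Each row with $y_3<\delta$ is entered at the end where $y_p=0$ and traversed to the end where $y_q=0$. There $y_p=\delta-y_3\ge1$, so SHIFT$(3,p)$ applies and leads to the next row. Hence every point of $Z$ is visited exactly once. By Lemma 3.1, RECORD computes $f(\mathbf y)+g(\mathbf y)$ at each of them, and by Lemma 2.1 the solution returned is optimal.

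The first state and the preprocessing cost $O(H(m,n)+mn)=O(H(m,n))$. Each of the $|Z|-1$ calls of SHIFT uses $O(\kappa)$ forest operations and $O(\kappa)$ searches of $F$. By Lemma 3.2, the calls cost $O(\kappa(m+n)\delta^2)$ in total. Finally, $\mathbf x$ is stored by its support, which has fewer than $m+n$ arcs. So RECORD takes $O(m+n)$ operations and one evaluation of $g$. □

**Corollary 4.2.** *Problem* [P] *can be solved with $O(\delta^2)$ evaluations of $g$ and*

(a) $O((m+n)\delta^2+H(m,n))$ *arithmetic operations under* (ND);

(b) $O(mn\delta^2+H(m,n))$ *arithmetic operations in general.*

*Proof.* Combine Theorem 4.1 with Lemma 2.2. For (b), note that $\kappa(m+n)\le(n+3)m+mn=O(mn)$. □

Part (a) gives the bounds of [6, Theorem 4.2]. Part (b) implies those of [6, Theorem 5.4], saving a factor of at least $n$ in the first term of the running time and a factor of $n^2$ in the number of evaluations.

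## 5. Cost of the forest operations

It remains to prove Lemma 3.2. We keep the $N=m+n$ nodes in a list and reduce the forest operations to operations on *intervals*, that is, sets of consecutive nodes.

### 5.1. Operations on intervals

There are three operations on an interval $I$: move $I$ to the end of the list, raise $\pi$ by a constant on $I$, and find a cheapest arc leaving $I$.

**Lemma 5.1.** *After $O(mn)$ preprocessing, any sequence of $\tau$ interval operations takes $O(\tau N)$ arithmetic operations.*

*Proof.* Let $r=\lceil\log_2N\rceil$. For each level $k=0,\dots,r$, we partition the list into intervals called *$k$-blocks*. The $r$-blocks are the single nodes. For $k<r$, each $k$-block is a union of at most four $(k+1)$-blocks, its *children*. Each level lists its blocks in order, with their lengths and children.

Each level also has a table, with a row for every block containing a source and a column for every block containing a terminal. The entry $(X,Y)$ is a cheapest arc from $X$ to $Y$; we store the arc, not its cost. For $k<r$, an entry is computed by comparing at most 16 entries of level $k+1$.

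To *rebuild* level $k$, group the $(k+1)$-blocks in fours from left to right, allowing a smaller last group, and fill the table. Initially we fill the table of level $r$ and build levels $r-1,\dots,0$ in this way. The $\ell$-th operation, on an interval $I$, has three steps.

1. For each of the two boundaries of $I$ in turn, and for $k=r-1,\dots,0$, split the $k$-block that straddles the boundary, if there is one. Compute the rows and columns of its two parts. Each part still has at most four children, because the two halves of a split child go to different parts.
2. Perform the operation. Now $I$ is a union of blocks at every level. A move only reorders the lists of blocks and leaves the tables untouched. A raise changes all reduced costs from one block to another by the same amount, so the stored arcs remain cheapest. A cheapest arc leaving $I$ is found among the entries of level $0$.
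3. Rebuild every level $k<r$ for which $2^k$ divides $\ell$, in decreasing order of $k$. Whenever a level is rebuilt, so are all levels of smaller index, so the blocks remain nested.

We claim that there are never more than $2^{k+2}$ blocks at level $k$. This is clear for $k=r$. If it holds for $k+1$, a rebuild leaves at most $2^{k+1}$ blocks at level $k$. The $2^k$ operations up to the next rebuild add at most two blocks each, which proves the claim.

Steps 1 and 2 therefore cost $O(2^k)$ at level $k$, plus $O(N)$ to update the list and $\pi$. Rebuilding level $k$ costs $O(4^k)$ and occurs $\lfloor\tau/2^k\rfloor$ times. The total is $O(\tau\sum_{k\le r}2^k)=O(\tau N)$.

Finally, the table of level $k$ has at most

$$\min\{m,2^{k+2}\}\cdot\min\{n,2^{k+2}\}\le2^{k+2}\min\{m,n\}$$

entries. Summing over $k$, the preprocessing costs $O(N\min\{m,n\})=O(mn)$. □

### 5.2. Ordering the nodes of the forest

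Removing an arc of $F$ divides its tree into two node sets, the *sides* of the arc. We maintain the following property of the list.

**(L)** Every tree of $F$ is an interval, and every arc of $F$ has a side that is an interval.

*Proof of Lemma 3.2.* Initially, list the trees one after another, each in preorder. This takes $O(N)$ time and gives (L). Under (L), *find* and *raise* are interval operations.

To *delete* an arc, take a side that is an interval and move it to the end of the list. Both new trees are then intervals and inherit the old order. The sides of an arc in a new tree are its old sides intersected with that tree, so (L) is preserved.

To *insert* an arc $(u,v)$, write the intervals of the two trees as $XuX'$ and $YvY'$. Move $uX'$, $X$, $vY'$ and $Y$ to the end, in this order. The merged tree now reads

$$u\,X'X\;v\,Y'Y,$$

and both sides of the new arc are intervals.

Consider an old arc in the tree of $u$, and let $W$ be its side not containing $u$. This is still a side after the insertion. If $W$ was an interval, it lies inside $X$ or $X'$. Otherwise the other side was an interval containing $u$, so $W$ consists of a suffix of $X'$ and a prefix of $X$. In both cases $W$ is an interval of $X'X$. The same argument applies to the tree of $v$, so (L) is preserved.

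Each forest operation thus uses at most four interval operations, and the intervals are located in $O(N)$ time by searching $F$ and scanning the list. Lemma 5.1 completes the proof. □
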